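\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hE}{\widehat{\mathcal{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{A Short Proof of the Error Bounds for Regularized Generalized Score Matching in Bounded Discrete Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bounded discrete graphical models can be fitted without their normalizing constants by the BRIDGE estimator of Meng, Zhang and Li. Its objective is nonconvex and its intercept is unpenalized, which complicates the analysis. We give a short, self-contained proof of their estimation error bounds. The proof uses a single random event, which we control without peeling by keeping the $\ell_1$ norm inside a supremum and applying Markov's inequality. Their separation assumption is not needed, because the population risk increases along every ray from the truth. The original argument treats the true linear predictor as bounded. We require only a weaker curvature condition, and show by example that the bounds can fail when neither condition holds. A version of their support recovery result follows with little extra work.
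\end{abstract}

\section{Introduction}

Pairwise graphical models on a finite range of counts allow interactions of either sign, but their normalizing constants are intractable. Ratio matching \citep{hyvarinen} and its extension to ordered data, generalized score matching \citep{xu}, avoid these constants by fitting ratios of neighboring probabilities. \citet{meng} add an $\ell_1$ penalty and call the resulting estimator BRIDGE. Their main theorem concerns a node with $s$ neighbors, in a model with $p$ nodes and $n$ observations. It bounds the squared $\ell_2$ error by a multiple of $(s+1)\log(p\vee n)/n$, and gives the corresponding $\ell_1$ bound.

Their proof runs through seven lemmas, a localization proposition and several auxiliary results. It invokes Ekeland's principle together with an assumed separation of local minima, an exponential contraction inequality, and a dyadic peeling in two parameters. Further concentration bounds handle the gradient at the truth, the loss at the truth, and the loss at a diverging intercept.

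The closest general result is that of \citet{beyhum}, which covers the squared sigmoid loss on an unrestricted domain. It penalizes every coordinate and holds with probability tending to one, whereas the theorem in question has a free intercept and a polynomial failure probability. Analyses of this kind rest on a bound for the empirical process in terms of the $\ell_1$ distance to the truth. The usual route to that bound is to establish concentration on each $\ell_1$ ball and then peel over radii \citep{wegkamp,stadler,vdg}.

Our proof has three steps. First, the excess risk is a sum of squares that increases along rays, so local curvature gives a global lower bound. Second, we subtract the $\ell_1$ norm from the empirical process \emph{before} symmetrization and contraction. The linear process that remains has supremum exactly zero outside a rare event, so Markov's inequality covers all scales at once. Third, we clip the intercept where the loss is flat. One basic inequality then shows that the clipping was inactive and also yields both rates. The only concentration result used is Hoeffding's inequality for a scalar sum.

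The ingredients have precedents. Radial monotonicity of the squared sigmoid risk is used by \citet{mei}, and \citet[Proposition~2]{beyhum} derive separation from it. Contraction with an additive term is the form given by \citet{meir} to the principle of \citet{ledoux}; we include its proof. Replacing localization by a negative term in the supremum is the idea behind the offset complexities of \citet{liang}, where the term is quadratic. The last lines of the proof are the standard lasso calculation \citep[Chapter~6]{buhlmann}. Our contribution is to combine the $\ell_1$ offset with the clipping step, which removes the rest of the machinery.

Sections~\ref{sec:model} and~\ref{sec:method} set up the model and the estimator. Section~\ref{sec:theory} states the results and compares their hypotheses with the original ones, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

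\section{The Bounded Discrete Graphical Model}
\label{sec:model}

\subsection{Notation}
Let $N=p\vee n$ and $\sigma(t)=1/(1+e^{-t})$. The dimension and the true parameters may vary with $n$, while constants do not. We write $a_n\precsim b_n$ if $a_n\le Cb_n$ for a constant $C$ and all large $n$. For a matrix, $\|\cdot\|_{\mathrm{op}}$ is the operator norm and $\|\cdot\|_\infty$ is the largest absolute row sum.

\subsection{The Model and Its Nodewise Parameters}
As in the proofs of \citet{meng}, the support is $\{0,\ldots,R\}^p$ for a fixed $R\ge1$, and
\[
q(x)\propto\exp\Big\{\sum_j\alpha_jx_j+\sum_{j<k}\theta_{jk}x_jx_k-\sum_j\psi_j(x_j)\Big\},
\]
with $\theta_{kj}=\theta_{jk}$ and fixed, known base measures $\psi_j$. We observe $n$ independent draws $x^{(1)},\ldots,x^{(n)}$. A star marks the true parameters.

Fix a node $j$ and suppress it from the notation. Put $y=x_j$, $\theta=(\theta_{jk})_{k\ne j}$ and $\mu=\EE x_{\setminus j}$. The centered parameterization of \citet{meng} is
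\[
\beta=\alpha_j+\theta^\top\mu,\qquad w=(\beta,\theta)\in\RR^p,\qquad z=(1,x_{\setminus j}-\mu)\in\RR^p.
\]
Note that $\|z\|_\infty\le R$. For $0\le k<R$ let $a_k=\psi_j(k+1)-\psi_j(k)$, and let $A=\max_k|a_k|$. Raising $y$ from $k$ to $k+1$ multiplies $q$ by $\exp(w^\top z-a_k)$. Finally, let $S$ be the support of $\theta^*$, let $s=|S|$, and let $J$ consist of $S$ and the intercept coordinate.

\section{Estimation by Generalized Score Matching}
\label{sec:method}

\subsection{The Loss and the Estimator}
Let $x^{\pm}$ be $x$ with $x_j$ replaced by $x_j\pm1$, and set $q=0$ off the support. With $\phi(t)=1/(1+t)$ and $\phi(\infty)=0$, the nodewise loss is
\[
\phi\Big(\frac{q(x^+)}{q(x)}\Big)^2+\phi\Big(\frac{q(x)}{q(x^-)}\Big)^2-2\phi\Big(\frac{q(x^+)}{q(x)}\Big).
\]
Adding $1$ and completing the square turns this into $\ell(w^\top z,y)$, where
\[
\ell(u,y)=\sigma(u-a_y)^2\,\one\{y<R\}+\sigma(a_{y-1}-u)^2\,\one\{y>0\}.
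\]
The two summands are monotone in opposite directions, and $0\le(\sigma^2)'(t)\le2\sigma'(t)\le\min\{1/2,2e^{-|t|}\}$. Therefore
\begin{equation}\label{eq:loss}
0\le\ell\le2,\qquad|\partial_u\ell(u,y)|\le\min\{1/2,\ 2e^{A-|u|}\}.
\end{equation}

Let $\cE(w)=\EE\{\ell(w^\top z,y)-\ell(w^{*\top}z,y)\}$ be the excess risk, let $\hE(w)$ be the corresponding sample average, and let $H^*=\nabla^2\cE(w^*)$. Up to a term that does not involve $w$, the nodewise BRIDGE objective is
\[
F(w)=\hE(w)+\lambda_n\|\theta\|_1,\qquad w\in\RR^p.
\]

\subsection{Geometry of the Nonconvex Risk}
The loss is a sum of squared errors for binary regressions, one for each pair of adjacent values of $y$. This gives the following description of the risk.

\begin{lemma}\label{lem:risk}
Let $\chi_k=\one\{y\in\{k,k+1\}\}$. Then
\begin{equation}\label{eq:risk}
\cE(w)=\sum_{k=0}^{R-1}\EE\Big[\chi_k\big\{\sigma(w^\top z-a_k)-\sigma(w^{*\top}z-a_k)\big\}^2\Big].
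\end{equation}
For every $\Delta\ne0$, the map $t\mapsto\cE(w^*+t\Delta)$ is strictly increasing on $[0,\infty)$.
\end{lemma}

In particular, $w^*$ is the only local minimum of the population risk.

\section{Statistical Properties of the Estimator}
\label{sec:theory}

The error bounds require two conditions.

\begin{assumption}\label{as:data}
There is a constant $M$ with $|\beta^*|\le M$. The Hessian is equicontinuous at the truth: for each $\epsilon>0$ there is a constant $r>0$ such that $\|\nabla^2\cE(w)-H^*\|_{\mathrm{op}}\le\epsilon$ whenever $\|w-w^*\|_2\le r$. In addition, at least one of the following holds:
\begin{itemize}
\item[(a)] $\Cov(x)\succeq c_0I$ for a constant $c_0>0$, and $|w^{*\top}z|\le M$ on the support;
\item[(b)] the smallest eigenvalue of $H^*$ is bounded away from zero.
\end{itemize}
\end{assumption}

\begin{assumption}\label{as:size}
$(1+\|\theta^*\|_1)\sqrt{\log N/n}\to0$.
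\end{assumption}

For comparison, the displayed assumptions of \citet{meng} are as follows.
\begin{itemize}
\item[(M1)] The model is identifiable, $|\beta^*|\le M$ at every node, $\Cov(x)\succeq c_0I$, and the Hessian is equicontinuous.
\item[(M2)] At all other local minima and at infinity, $\cE\ge c_n\gg(\|\theta^*\|_1+\log n)\sqrt{\log N/n}$.
\item[(M3)] $(\max\{s,1\}+\|\theta^*\|_1)\sqrt{\log N/n}\to0$.
\end{itemize}
In discussing these assumptions, the authors state that the bound on $\beta^*$ makes the linear predictor uniformly bounded, and their local convexity lemma uses this to bound $H^*$ from below. Case (a) is (M1) with that meaning. We show in Lemma~\ref{lem:growth} that (a) implies (b). Case (b) also admits growing $\|\theta^*\|_1$, and it covers every model for which their lower bound on $H^*$ is valid. We need neither (M2) nor the restriction on $s$ in (M3).

From now on, $\kappa>0$ is any constant with $H^*\succeq4\kappa I$.

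\begin{theorem}[Joint error rate]\label{thm:rate}
Let Assumptions~\ref{as:data} and~\ref{as:size} hold, and let $\lambda_n=C_\lambda\sqrt{\log N/n}$ for a constant $C_\lambda\ge6R^2$. For all large $n$, with probability at least $1-N^{-2}$, the objective $F$ has a minimizer, and every $\hat w=(\hat\beta,\hat\theta)$ with $F(\hat w)\le F(w^*)$ satisfies
\begin{equation}\label{eq:rate}
\kappa\|\hat w-w^*\|_2^2+\lambda_n\|\hat w-w^*\|_1\le4\lambda_n^2\Big(\frac{s+1}{\kappa}+1\Big).
\end{equation}
In particular, every minimizer satisfies
\[
|\hat\beta-\beta^*|^2+\|\hat\theta-\theta^*\|_2^2\precsim\frac{(s+1)\log(p\vee n)}{n},\qquad
\|\hat\theta-\theta^*\|_1\precsim(s+1)\sqrt{\frac{\log(p\vee n)}{n}}.
\]
\end{theorem}

These are the bounds of \citet{meng}, and their probability $1-\exp\{-C'\log(p\vee n)\}$ holds with $C'=2$. The proof is in Appendix~\ref{app:rate}. The original intercept inherits the $\ell_1$ rate, since $\hat\alpha_j=\hat\beta-\hat\theta^\top\mu$ satisfies $|\hat\alpha_j-\alpha_j^*|\le R\|\hat w-w^*\|_1$.

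A bound on $\beta^*$ does not in fact imply a bound on the predictor, which is why we wrote the latter into (a). The next result shows that no proof can succeed from the displayed conditions alone.

\begin{proposition}\label{prop:example}
There are two sequences of binary models with $p=n$, each satisfying \emph{(M1)--(M3)} at every node, such that no estimator of $\theta_{12}$ has error $O_p(\sqrt{\log n/n})$ under both.
\end{proposition}

We close with an application to support recovery, which needs one more assumption.

\begin{assumption}\label{as:select}
For constants $\eta\in(0,1]$ and $C_0$, we have $\|H^*_{J^cJ}(H^*_{JJ})^{-1}\|_\infty\le1-\eta$ and $\Cov(x)\preceq C_0I$. Moreover, $s\sqrt{\log N/n}\to0$ and $\min_{k\in S}|\theta^*_k|>\lambda_n\sqrt{s+1}/(2\kappa)$.
\end{assumption}

\begin{theorem}[Support recovery]\label{thm:select}
Let Assumptions~\ref{as:data}--\ref{as:select} hold with $C_\lambda$ sufficiently large. For all large $n$, with probability at least $1-2N^{-2}$, the support of $\hat\theta$ equals $S$ for every minimizer $\hat w$ of $F$.
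\end{theorem}

This is a variant of the selection theorem of \citet{meng}. It requires $s^2\log N=o(n)$ in place of $s^3\log N=o(n)$. On the other hand, our irrepresentable condition includes the intercept, and our signal threshold involves $\kappa$ in place of $c_0$. Their proof omits the intercept--slope block of the Hessian and takes the curvature to be at least $30c_0/31$. When that block of $H^*$ vanishes and $H^*\succeq(30c_0/31)I$, their selection conditions imply Assumption~\ref{as:select}. We make no claim about their version in other cases.

\section{Conclusions}
\label{sec:conclusion}

The error bounds for BRIDGE follow from three features of the problem. The risk is curved at the truth and increases along rays, the loss is bounded and Lipschitz in a linear predictor, and the loss is flat in the tails. As in the original theorem, the bounds concern points with a small objective value. They do not show that a particular algorithm reaches such a point.

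\begin{thebibliography}{99}

\bibitem[Beyhum and Portier(2022)]{beyhum}
Beyhum, J. and Portier, F. (2022). High-dimensional nonconvex lasso-type $M$-estimators. arXiv:2204.05792.

\bibitem[B\"uhlmann and van de Geer(2011)]{buhlmann}
B\"uhlmann, P. and van de Geer, S. (2011). \emph{Statistics for High-Dimensional Data}. Springer.

\bibitem[Hyv\"arinen(2007)]{hyvarinen}
Hyv\"arinen, A. (2007). Some extensions of score matching. \emph{Comput. Statist. Data Anal.} 51, 2499--2512.

\bibitem[Ledoux and Talagrand(1991)]{ledoux}
Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

\bibitem[Liang et~al.(2015)]{liang}
Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. In \emph{Conference on Learning Theory}.

\bibitem[Mei et~al.(2018)]{mei}
Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. \emph{Ann. Statist.} 46, 2747--2774.

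\bibitem[Meir and Zhang(2003)]{meir}
Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. \emph{J. Mach. Learn. Res.} 4, 839--860.

\bibitem[Meng et~al.(2026)]{meng}
Meng, X., Zhang, J. and Li, Y. (2026). Estimation of high dimensional bounded discrete graphical models via regularized generalized score matching. arXiv:2606.27142.

\bibitem[St\"adler et~al.(2010)]{stadler}
St\"adler, N., B\"uhlmann, P. and van de Geer, S. (2010). $\ell_1$-penalization for mixture regression models. \emph{TEST} 19, 209--256.

\bibitem[van de Geer(2012)]{vdg}
van de Geer, S. (2012). Generic chaining and the $\ell_1$-penalty. arXiv:1205.3703.

\bibitem[Wegkamp(2007)]{wegkamp}
Wegkamp, M. (2007). Lasso type classifiers with a reject option. \emph{Electron. J. Stat.} 1, 155--168.

\bibitem[Xu et~al.(2022)]{xu}
Xu, J., Scealy, J. L., Wood, A. T. A. and Zou, T. (2022). Generalized score matching for regression. arXiv:2203.09864.

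\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:risk}}

Since $\sigma(-t)=1-\sigma(t)$, we have
\[
\ell(u,y)=\sum_{k=0}^{R-1}\chi_k\{y-k-\sigma(u-a_k)\}^2.
\]
Given $z$ and $\chi_k=1$, the variable $y-k$ is Bernoulli with odds $\exp(w^{*\top}z-a_k)$, so its mean is $\sigma(w^{*\top}z-a_k)$. The bias--variance decomposition gives \eqref{eq:risk}.

Along $w=w^*+t\Delta$ with $t\ge0$, each square in \eqref{eq:risk} vanishes if $\Delta^\top z=0$ and increases strictly otherwise. The second case has positive probability because $q$ has full support. Since $\sum_k\chi_k\ge1$, the risk increases strictly. \qed

\section{Proof of Theorem~\ref{thm:rate}}
\label{app:rate}

\subsection{Outline of the Proof}
Lemma~\ref{lem:growth} bounds $\cE$ from below on all of $\RR^p$, and Lemma~\ref{lem:deviation} bounds it from above in terms of $\hE$. We apply both to the estimator with its intercept clipped. Throughout, $\lambda=\lambda_n$.

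\subsection{Detailed Proof}

\begin{lemma}\label{lem:growth}
Under Assumption~\ref{as:data}, $H^*\succeq4\kappa I$ for some constant $\kappa>0$. For any such $\kappa$ there is a constant $r>0$ such that
\[
\cE(w^*+\Delta)\ge\kappa\min\{\|\Delta\|_2^2,\ r^2\}\qquad\text{for all }\Delta\in\RR^p.
\]
\end{lemma}

\begin{proof}
The first claim is immediate in case (b). In case (a), differentiating \eqref{eq:risk} gives
\[
H^*=2\sum_k\EE\big[\chi_k\,\sigma'(w^{*\top}z-a_k)^2zz^\top\big]
\succeq2\sigma'(M+A)^2\,\EE zz^\top\succeq2\sigma'(M+A)^2\min\{1,c_0\}I,
\]
because $\EE zz^\top$ is block diagonal with blocks $1$ and $\Cov(x_{\setminus j})$.

By equicontinuity, $\nabla^2\cE\succeq2\kappa I$ on a ball of constant radius $r$ about $w^*$. Both $\cE$ and its gradient vanish at $w^*$, so Taylor's formula gives the bound for $\|\Delta\|_2\le r$. Monotonicity along rays extends it to all $\Delta$.
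\end{proof}

\begin{lemma}\label{lem:deviation}
If $C_\lambda\ge6R^2$ and $N\ge3$, then with probability at least $1-N^{-2}$,
\[
\cE(w^*+\Delta)\le\hE(w^*+\Delta)+\frac{\lambda}{2R}\|\Delta\|_1+\lambda^2\qquad\text{for all }\Delta\in\RR^p.
\]
\end{lemma}

\begin{proof}
Put $\delta=\lambda/(2R)$ and
\[
Z=\sup_{\Delta}\big\{(\cE-\hE)(w^*+\Delta)-\delta\|\Delta\|_1\big\}.
\]
The expression in braces vanishes at $\Delta=0$, and $\cE-\hE\le4$. Hence $Z\ge0$, and the supremum may be restricted to $D=\{\Delta:\|\Delta\|_1\le4/\delta\}$.

Write $f_\Delta(x)=\ell((w^*+\Delta)^\top z,y)-\ell(w^{*\top}z,y)$. Take an independent copy $(\tilde x^{(i)})$ of the sample and independent uniform signs $\varepsilon_i$. Jensen's inequality and the exchangeability of $x^{(i)}$ and $\tilde x^{(i)}$ give
\begin{align*}
\EE Z&\le\EE\sup_D\Big\{\frac1n\sum_i\varepsilon_i\big(f_\Delta(\tilde x^{(i)})-f_\Delta(x^{(i)})\big)-\delta\|\Delta\|_1\Big\}\\
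&\le\EE\sup_D\Big\{\frac2n\sum_i\varepsilon_if_\Delta(x^{(i)})-\delta\|\Delta\|_1\Big\},
\end{align*}
where the second step assigns half of $\delta\|\Delta\|_1$ to each sample.

For bounded functions $g,h$ on $D$ and a uniform sign $\varepsilon$, symmetry in $(\Delta,\Delta')$ gives
\[
2\,\EE\sup_D(h+\varepsilon g)=\sup_{\Delta,\Delta'\in D}\big\{h(\Delta)+h(\Delta')+|g(\Delta)-g(\Delta')|\big\}.
\]
So the left side does not decrease when $g$ is replaced by a function with larger absolute increments. By \eqref{eq:loss}, the increments of $\Delta\mapsto2f_\Delta(x^{(i)})$ are dominated by those of $\Delta\mapsto\Delta^\top z^{(i)}$. Make this replacement for $i=1,\ldots,n$ in turn, conditioning each time on the data and the other signs. With $\xi=n^{-1}\sum_i\varepsilon_iz^{(i)}$, we obtain
\[
\EE Z\le\EE\sup_D\{\xi^\top\Delta-\delta\|\Delta\|_1\}
=\frac4\delta\,\EE(\|\xi\|_\infty-\delta)_+
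\le\frac{4R}{\delta}\,\PP(\|\xi\|_\infty>\delta).
\]

Each coordinate of $\xi$ is an average of independent centered variables in $[-R,R]$. By Hoeffding's inequality, the last probability is at most $2p\exp\{-n\delta^2/(2R^2)\}\le2pN^{-9/2}$. Markov's inequality and $\lambda^3\ge216R^6n^{-3/2}$ now give
\[
\PP(Z>\lambda^2)\le16R^2\lambda^{-3}\,pN^{-9/2}\le N^{-2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $b=A+M+\log(2/\lambda^2)$. By Assumption~\ref{as:size}, for all large $n$,
\begin{equation}\label{eq:large}
b\ge r\qquad\text{and}\qquad\lambda(2\|\theta^*\|_1+b)+2\lambda^2<\kappa r^2.
\end{equation}
Work on the event of Lemma~\ref{lem:deviation}, and take any $\hat w$ with $F(\hat w)\le F(w^*)=\lambda\|\theta^*\|_1$.

Put $T=R\|\hat\theta\|_1+b$. Let $\bar\beta$ be the point of $[\beta^*-T,\beta^*+T]$ nearest to $\hat\beta$, and set $\bar w=(\bar\beta,\hat\theta)$ and $\Delta=\bar w-w^*$. If $\hat\beta>\bar\beta$, then $\hat w^\top z\ge\bar w^\top z\ge b-M$ for every $z$. If $\hat\beta<\bar\beta$, the same holds for the negatives of the two predictors. By \eqref{eq:loss}, clipping therefore changes each loss by at most $\int_{b-M}^\infty2e^{A-u}\,du=\lambda^2$. Thus $F(\bar w)\le\lambda\|\theta^*\|_1+\lambda^2$, and Lemma~\ref{lem:deviation} gives the basic inequality
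\begin{equation}\label{eq:basic}
\cE(\bar w)\le\lambda\big(\|\theta^*\|_1-\|\hat\theta\|_1\big)+\frac{\lambda}{2R}\|\Delta\|_1+2\lambda^2.
\end{equation}

We use \eqref{eq:basic} twice. First,
\[
\|\Delta\|_1\le T+\|\hat\theta\|_1+\|\theta^*\|_1\le2R\big(\|\hat\theta\|_1+\|\theta^*\|_1+b\big).
\]
On substituting this into \eqref{eq:basic}, the terms in $\|\hat\theta\|_1$ cancel, and \eqref{eq:large} yields $\cE(\bar w)<\kappa r^2$. By Lemma~\ref{lem:growth}, $\|\Delta\|_2<r\le T$ and $\cE(\bar w)\ge\kappa\|\Delta\|_2^2$. In particular $\bar\beta$ is interior to the clipping interval, so $\bar w=\hat w$.

Second, the triangle and Cauchy--Schwarz inequalities give
\[
\|\theta^*\|_1-\|\hat\theta\|_1\le\|\Delta_J\|_1-\|\Delta_{J^c}\|_1\le2\sqrt{s+1}\,\|\Delta\|_2-\|\Delta\|_1.
\]
Since $R\ge1$, \eqref{eq:basic} now implies
\[
\kappa\|\Delta\|_2^2+\frac\lambda2\|\Delta\|_1
\le2\lambda\sqrt{s+1}\,\|\Delta\|_2+2\lambda^2
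\le\frac\kappa2\|\Delta\|_2^2+\frac{2(s+1)\lambda^2}{\kappa}+2\lambda^2,
\]
which rearranges to \eqref{eq:rate}. Finally, the nonempty closed set $\{w:F(w)\le F(w^*)\}$ is bounded by \eqref{eq:rate}, so the continuous function $F$ attains its minimum.
\end{proof}

\section{Proof of Theorem~\ref{thm:select}}

\subsection{Outline of the Proof}
Theorem~\ref{thm:rate} lets us linearize the stationarity equation with the population Hessian. We then eliminate the active coordinates, as is done for the linear lasso in \citet[Chapter~7]{buhlmann}. The argument applies directly to each minimizer, so no witness has to be constructed.

\subsection{Detailed Proof}
Let $t_n=\sqrt{\log N/n}$ and $\widehat\Sigma=n^{-1}\sum_iz^{(i)}z^{(i)\top}$. The first three derivatives of $\ell$ in $u$ are bounded by an absolute constant. Apply Hoeffding's inequality to the at most $3p^2$ entries of
\[
\nabla\hE(w^*),\qquad\nabla^2\hE(w^*)-H^*,\qquad\widehat\Sigma-\EE zz^\top,
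\]
each of which is a centered average of bounded variables. With probability at least $1-N^{-2}$, all of them are at most $C_1t_n$ in absolute value, where $C_1$ depends only on $R$. Work on this event and that of Theorem~\ref{thm:rate}, with $C_\lambda\ge\max\{6R^2,8C_1/\eta\}$.

Let $\hat w$ be a minimizer, and put $\Delta=\hat w-w^*$ and $e=\nabla\hE(\hat w)-H^*\Delta$. Taylor's formula in each coordinate and the entrywise bounds give, for a constant $C_2$,
\[
\|e\|_\infty\le C_1t_n(1+\|\Delta\|_1)+C_2\Delta^\top\widehat\Sigma\Delta,\qquad
\Delta^\top\widehat\Sigma\Delta\le(1\vee C_0)\|\Delta\|_2^2+C_1t_n\|\Delta\|_1^2.
\]
Since $(s+1)t_n\to0$, Theorem~\ref{thm:rate} gives $\|\Delta\|_1=o(1)$ and $\|\Delta\|_2^2=o(t_n)$. Hence $\|e\|_\infty\le2C_1t_n\le\eta\lambda/4$ for large $n$.

Stationarity reads $H^*\Delta=-v$, where $v=\lambda g+e$ and $g$ is a subgradient of $w\mapsto\|\theta\|_1$ at $\hat w$. Here $\|g\|_\infty\le1$, and $g_{J^c}^\top\Delta_{J^c}=\|\Delta_{J^c}\|_1$ because $w^*_{J^c}=0$. With $B=H^*_{J^cJ}(H^*_{JJ})^{-1}$, eliminating $\Delta_J$ gives
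\[
(H^*_{J^cJ^c}-BH^*_{JJ^c})\Delta_{J^c}=Bv_J-v_{J^c}.
\]
The matrix on the left is a Schur complement of $H^*$, so it is positive semidefinite. Taking the inner product with $\Delta_{J^c}$ yields
\[
0\le\big\{(1-\eta)(\lambda+\|e\|_\infty)-\lambda+\|e\|_\infty\big\}\|\Delta_{J^c}\|_1\le-\frac{\eta\lambda}{2}\|\Delta_{J^c}\|_1.
\]
Thus $\Delta_{J^c}=0$, and $H^*_{JJ}\Delta_J=-v_J$. As $\|v\|_\infty\le2\lambda$, we conclude that
\[
\|\Delta\|_2\le\frac{2\lambda\sqrt{s+1}}{4\kappa}<\min_{k\in S}|\theta_k^*|,
\]
so no coordinate of $\hat\theta$ in $S$ vanishes. \qed

\section{Proof of Proposition~\ref{prop:example}}

Take $R=1$, $\psi_j=0$ and $p=n\ge3$. Let $q_K\propto e^{-KU}$, where
\[
U=\one\{x_1=x_2=x_3\}=1-x_1-x_2-x_3+x_1x_2+x_1x_3+x_2x_3.
\]
Thus $\theta_{12}=\theta_{13}=\theta_{23}=-K$, and $x_4,\ldots,x_p$ are independent fair bits. The two sequences are $K=K_n$ and $K=K_n+h_n$, with $K_n=\frac18\log n$ and $h_n=n^{-15/32}$.

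\emph{Conditions (M1) and (M3).} The model is identifiable because the monomials $1$, $x_j$ and $x_jx_k$ ($j<k$) are linearly independent on the cube. The symmetry that flips all bits makes every mean $1/2$. So at every node $\beta^*=0$, $s\le2$, $\|\theta^*\|_1\le2K$ and $|w^{*\top}z|\le K$. This gives (M3).

Let $\pi_K=\PP(U=1)=1/(1+3e^K)$. Any two of $x_1,x_2,x_3$ have correlation $\rho=(4\pi_K-1)/3\in[-1/3,0]$. The smallest eigenvalue of $\Cov(x)$ is therefore $(1+2\rho)/4\ge1/12$. For a unit vector $v$, the variable $v^\top z$ consists of at most four bounded terms and a weighted sum of independent signs. Hence, with an absolute constant $C$,
\begin{equation}\label{eq:moments}
\EE(v^\top z)^2\ge1/12,\qquad\EE(v^\top z)^4\le C.
\end{equation}
Because $\partial_u^3\ell$ is bounded, \eqref{eq:moments} and the Cauchy--Schwarz inequality give
\[
|v^\top\{\nabla^2\cE(w^*+\Delta)-H^*\}v|\le C'\,\EE\big[|\Delta^\top z|(v^\top z)^2\big]\le C''\|\Delta\|_2.
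\]
This is equicontinuity, so (M1) holds.

\emph{Condition (M2).} By Lemma~\ref{lem:risk} there are no other local minima. By \eqref{eq:moments} and the Paley--Zygmund inequality, $\PP(|\Delta^\top z|\ge c\|\Delta\|_2)\ge c$ for an absolute constant $c>0$. On this event, $\sigma((w^*+\Delta)^\top z)$ approaches $\{0,1\}$ uniformly as $\|\Delta\|_2\to\infty$, while $\sigma(w^{*\top}z)\in[\sigma(-K),\sigma(K)]$. So \eqref{eq:risk} gives
\[
\liminf_{\|\Delta\|_2\to\infty}\cE(w^*+\Delta)\ge c\,\sigma(-K)^2\ge c'n^{-1/4}\gg(2K+\log n)\sqrt{\log n/n}.
\]

\emph{Indistinguishability.} The family $q_K$ is exponential with statistic $-U$. The Kullback--Leibler divergence between the two models is therefore $h_n^2/2$ times the variance of $U$ at an intermediate value of $K$, and that variance is at most $e^{-K_n}$. For $n$ observations the divergence is at most $nh_n^2e^{-K_n}=n^{-1/16}\to0$. By Pinsker's inequality, no test separates the two sequences consistently. Their values of $\theta_{12}$ differ by $h_n\gg\sqrt{\log n/n}$, so an estimator with error $O_p(\sqrt{\log n/n})$ under both would provide such a test. \qed

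\end{document}
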